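\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\sketch}{\noindent\textit{\textbf{Proof sketch:}} }

\title{Polynomial-Time Inverse Imaging with Untrained Decoders\\ of Fixed Depth and Hidden Width:\\ A Square-Root Barrier, and a Mask that Removes It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An image generated by a small untrained decoder is determined by very few linear or magnitude-only measurements. However, the known guarantees for the whole range of the decoder assume an exact solver for a non-convex problem. We ask how many measurements are needed in polynomial time. We consider ReLU decoders with $d$ pixels, a Gaussian seed with $k_1$ channels, fixed depth and hidden widths, and \emph{arbitrary} weights. We count measurements up to factors polynomial in $k_1$ and $\log(d/\epsilon)$, where $\epsilon$ is the accuracy.

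For Gaussian linear measurements the answer is $\sqrt d$. We give an algorithm, and we show that the exponent is optimal already for three hidden channels. Under a standard worst-case lattice assumption, this holds for all polynomial-time algorithms that tolerate noise $k_1^2$ times the signal, as ours does. For noiseless data it holds for low-degree polynomial estimators. From Gaussian magnitudes, such estimators need about $d$ measurements. Both barriers are caused by the measurement ensemble. After one random diagonal mask is inserted, $\mathrm{poly}(k_1,\log(d/\epsilon))$ linear or magnitude-only measurements suffice to recover every image in the range in polynomial time.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Untrained networks such as the deep image prior \cite{dip} and the deep decoder \cite{dd} regularize inverse problems without training data. A random seed is fixed, and the weights are fitted to the measurements of one image.

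Jagatap and Hegde \cite{jh} analyzed this approach for compressive sensing and compressive phase retrieval. For a two-layer decoder with $k_1$ seed channels and $k_2$ hidden channels, they obtained the same bound for both problems: $O(k_1k_2\log d)$ Gaussian measurements. Their algorithm requires an exact projection onto the range of the decoder, and they leave the analysis of this step open. For phase retrieval it also requires a starting point close to the unknown image.

This leaves the basic question unanswered. Can an efficient algorithm achieve the compression promised by the parameter count? The weights encode the unknown image, so they cannot be assumed to be random, well conditioned, or independent of the seed. To our knowledge, no polynomial-time method was known to recover the whole range from $o(d)$ measurements, even for $k_2=3$, when $k_1$ is allowed to grow.

\subsection{Our contributions}

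We answer this question for decoders with a Gaussian seed and any fixed depth and hidden widths. The number $k_1$ of seed channels is unrestricted, and so are the weights. Table \ref{tab} summarizes the results.

\begin{itemize}
\item We show that one random diagonal mask in front of a Gaussian matrix allows polynomial-time recovery of every image in the range from $\mathrm{poly}(k_1,\log(d/\epsilon))$ measurements. This holds for linear measurements (Theorem \ref{thm:cs}) and for noiseless magnitudes (Theorem \ref{thm:pr}). No projection oracle or initialization is assumed. The mask does not depend on the seed or the architecture.

\item Without the mask, we recover every image from $\sqrt d\cdot\mathrm{poly}(k_1,\log(d/\epsilon))$ Gaussian linear measurements (Theorem \ref{thm:cs}).

\item We prove that the exponent $1/2$ is optimal for noise-tolerant recovery, unless worst-case lattice problems have efficient quantum algorithms (Theorem \ref{thm:lattice}). The hard images use three hidden channels, and the noise is at most $k_1^2$ times the signal.

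\item For noiseless Gaussian measurements and $k_1\gg\log d$, we prove that low-degree estimators need about $\sqrt d$ linear measurements and about $d$ magnitudes (Theorem \ref{thm:ld}). For these estimators, the prior gives essentially no compression in phase retrieval.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccl}
\toprule
Measurements & Exhaustive search & Polynomial time & Lower bound\\
\midrule
Gaussian, linear & $1$ & $\sqrt d$ & $\sqrt d$ (lattices with noise; low degree)\\
Gaussian, magnitudes & $1$ & $d$ \cite{twf} & $d$ (low degree)\\
Masked, linear & $1$ & $1$ & \\
Masked, magnitudes & $1$ & $1$ & \\
\bottomrule
\end{tabular}
\caption{Number of measurements for a Gaussian seed and fixed depth and hidden widths, up to factors polynomial in $k_1$ and $\log(d/\epsilon)$.}\label{tab}
\end{table}

The degrees of our polynomials depend on the architecture, and the algorithms are not intended for practical use. Appendix \ref{app:disc} discusses the scope of the results.

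\subsection{Prior work}

The closest results are those of Jagatap and Hegde \cite{jh} and Heckel \cite{heckel}. They adapt the counting argument of Bora et al.\ \cite{bora} and assume exact non-convex minimization. Heckel and Soltanolkotabi \cite{hs} analyze gradient descent for over-parameterized decoders and smooth signals. Hand, Leong and Voroninski \cite{hlv} study phase retrieval when the weights are known and random and the latent code is unknown. See \cite{survey} for a survey.

Networks of bounded size with Gaussian inputs have been studied in learning theory \cite{ckm,narrow,dikr}. From Chen, Klivans and Meka \cite{ckm} and Diakonikolas et al.\ \cite{dikr} we take the scheme of growing a subspace by conditional moments and searching a grid inside it. Those algorithms see individual labels. Their sample bounds depend on regularity parameters of the network and grow at least polynomially in $1/\epsilon$. Here no label is observed, and features of relative width $d^{-1/2}$ must be found at polylogarithmic cost. Our hard image is a version of the three-neuron spike in \cite{ckm}.

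Several of our tools come from other areas. Dicker \cite{dicker} and Kong and Valiant \cite{kv} estimate quadratic functionals of a regression vector from $\sqrt d$ samples. Our mask is the random scaling used in priority sampling \cite{dlt} and precision sampling \cite{ako}. We also use iterative hard thresholding \cite{iht}, and the observation that one large entry helps to initialize phase retrieval \cite{wr}.

Our lattice bound starts from the continuous learning with errors (CLWE) problem of Bruna, Regev, Song and Tang \cite{clwe}. Earlier applications to learning \cite{szb,lzz} use periodic activations or networks of growing width. Our reduction isolates a single period, which yields a tight polynomial gap at constant width. It uses a second-moment calculation familiar from sparse regression \cite{itv}. The low-degree framework for estimation is due to Schramm and Wein \cite{sw}, and related likelihood expansions for sparse phase retrieval appear in \cite{av}.

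\section{Notation}

The letters $C,c$ denote positive constants that may change from line to line. They depend only on the depth and hidden widths, as do the constants in $O(\cdot)$. We assume that $d$ exceeds such a constant. We write $\sigma(t)=t_+=\max(t,0)$, we let $\clip_R$ be the projection onto $[-R,R]$, and we set $\soft(t)=t-\clip_2(t)$. These maps act entrywise on vectors. The Euclidean norm is $\|\cdot\|$, and $z_V=P_Vz$ is the projection onto a subspace $V$.

For functions, $\E$ and $\|\cdot\|_p$ refer to the standard Gaussian measure, and $h_\alpha$ are the orthonormal Hermite polynomials. We use Gaussian hypercontractivity \cite{janson}: a polynomial $h$ of degree $j$ satisfies
\begin{equation}\label{eq:hyper}
\|h\|_p\le(p-1)^{j/2}\|h\|_2\quad(p\ge2),\qquad\text{and hence}\qquad \Pr\big(|h|>e\,t^{j/2}\|h\|_2\big)\le e^{-t}\quad(t\ge2).
\end{equation}
Running times count real arithmetic operations.

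\section{Problem setup}

\subsection{Deep neural network priors}

We use the decoder of \cite{dd,jh}:
\begin{equation}\label{eq:dec}
Z_{l+1}=U_l\,\sigma(Z_lW_l)\quad(1\le l<L),\qquad G(\mathbf w;Z_1)=Z_LW_L\in\R^d .
\end{equation}
Here $W_l\in\R^{k_l\times k_{l+1}}$ and $k_{L+1}=1$. Each $U_l$ doubles the sides of a rectangular grid by nearest-neighbor or bilinear interpolation, with a fixed stencil and a fixed local rule at the border. The seed $Z_1\in\R^{d_1\times k_1}$ is known and has independent $N(0,1)$ entries. The numbers $L,k_2,\dots,k_L$ are fixed, while $k_1$ and $d$ vary.

\begin{definition}
The range of the decoder is $\cS=\{G(\mathbf w;Z_1)\}$, where $\mathbf w=(W_1,\dots,W_L)$ runs over all real weights.
\end{definition}

\begin{definition}
The class $\cP_M$ consists of the functions $f(z)=\pi_{\omega(z)}(z)$, where $\omega(z)=(\mathbf 1\{\ell_j(z)\ge0\})_{j\le M}$. The $M$ \emph{cuts} $\ell_j$ and the $2^M$ \emph{pieces} $\pi_\omega$ are arbitrary affine functions.
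\end{definition}

Such an $f$ depends only on the projection of $z$ onto the span $V_f$ of the gradients of its cuts and pieces, and $\dim V_f\le M+2^M$. The class is closed under scaling and under restriction to affine subspaces. Sums of two members lie in $\cP_{2M}$, and clipped members lie in $\cP_{M+2^{M+1}}$. Our algorithms use only the following property of the decoder.

\begin{lemma}\label{lem:patch}
There are $M=O(1)$, a known partition of the pixels into $O(1)$ classes $I_b$, and known vectors $z_i$ of dimension $O(k_1)$, such that:
\begin{enumerate}
\item[(i)] within each class, the $z_i$ are independent standard Gaussian vectors of the same dimension;
\item[(ii)] every $x\in\cS$ satisfies $x_i=f_b(z_i)$ for all $i\in I_b$, with some $f_b\in\cP_M$.
\end{enumerate}
\end{lemma}

We abbreviate (ii) as $x=f(Z)$, and we write $d_b=|I_b|$.

\subsection{Observation models and assumptions}

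Let $\Gamma\in\R^{n\times d}$ have independent $N(0,1/n)$ entries, and let $a_j$ be the rows of $\sqrt n\,\Gamma$. The measurement matrix is
\[
A=\Gamma\Lambda,\qquad \Lambda=\mathrm{diag}(u_1^{-1/2},\dots,u_d^{-1/2}).
\]
In the \emph{plain} model, which is that of \cite{jh}, all $u_i=1$. In the \emph{masked} model the $u_i$ are independent and uniform on $(0,1)$. Both $\Gamma$ and $\Lambda$ are known.

Linear measurements are $y=Ax^*+\nu\Gamma_0$, where $\Gamma_0\sim N(0,I_n/n)$ is unknown. The algorithm is given an upper bound $\bar\nu$ on the noise level $\nu\ge0$; the noiseless case is $\bar\nu=0$. Magnitude-only measurements are $y=|Ax^*|$. The objects $Z_1,\Gamma,\Lambda,\Gamma_0$ are independent. Given an accuracy $\epsilon\in(0,1)$, we fix any integer $K$ with
\begin{equation}\label{eq:K}
k_1+\log_2(d/\epsilon)\le K\le d .
\end{equation}

Part (a) of the next lemma is the usual restricted eigenvalue condition. Part (b) is a second-order version of it, and is the source of the factor $\sqrt d$.

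\begin{lemma}\label{lem:rec}
Let $J\ge1$ and $\eta\in(0,1)$. Let $\cX\subset\R^d$ be a fixed union of at most $e^J$ subspaces of dimension at most $J$, and fix at most $e^J$ weight vectors $g\in[-1,1]^d$. Each of the following holds with probability $1-O(e^{-J})$, for all unit vectors $x,x_1,\dots,x_4\in\cX$ and all the weight vectors.
\begin{enumerate}
\item[(a)] If $n\ge CJ/\eta^2$, then $|\ip{\Gamma x_1}{\Gamma x_2}-\ip{x_1}{x_2}|\le\eta$.
\item[(b)] If $n\ge CJ\sqrt d/\eta^2$, then
\[\Big|\sum_ig_i\Big((\Gamma^\top\Gamma x)_i^2-\frac{\|\Gamma x\|^2}{n}\Big)-\sum_ig_ix_i^2\Big|\le\eta .\]
\item[(c)] If $n\ge CJ^8/\eta^2$, then
\[\Big|x_3^\top\Big(\frac1n\sum_j\ip{a_j}{x_1}\ip{a_j}{x_2}(a_ja_j^\top-I)-x_1x_2^\top-x_2x_1^\top\Big)x_4\Big|\le\eta .\]
\end{enumerate}
\end{lemma}

\sketch For fixed $x$, the vector $\Gamma^\top\Gamma x$ is nearly $x$ plus white noise of variance $1/n$ per pixel. A weighted sum of the squared noise entries fluctuates by $\sqrt d/n$. Union bounds make the estimates uniform. Lemmas \ref{lem:patch} and \ref{lem:rec} and all four theorems are proved in Appendix \ref{app:proofs}.

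\section{Linear compressive sensing with a decoder prior}

Algorithm \ref{alg:cs} maintains estimates $\hat f_b\in\cP_M$ and a scale $\lambda$. It accesses the scaled residual
\[
\bar r=\Lambda\big(x^*-\hat f(Z)\big)/\lambda
\]
through a \emph{proxy}, defined for sparse vectors $v$ by
\begin{equation}\label{eq:linproxy}
p(v)=v+\Gamma^\top\big((y-A\hat f(Z))/\lambda-\Gamma v\big).
\end{equation}
The integers $s\le s'$ are bounded by a fixed power of $K$ and are chosen in the proof. The map $\mathrm{top}_{s'}$ keeps the $s'$ entries of largest magnitude.

\begin{algorithm}[h]
\caption{Recovery by clipped moments.}\label{alg:cs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y,\Gamma,\Lambda,Z_1,\bar\nu,K$. Set $\hat f\leftarrow0$ and $\lambda\leftarrow2\|y\|+\bar\nu$. If $\lambda=0$, output $0$.
\WHILE{fewer than $K^2$ rounds have been run and $\lambda>\bar\nu/(20K\sqrt{s'})$}
\STATE $v\leftarrow0$; repeat $K^3$ times: $v\leftarrow\mathrm{top}_{s'}(p(v))$ \hfill\COMMENT{find the large residual entries}
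\STATE for each class with $d_b>s$, fit $\clip_2((f_b-\hat f_b)/\lambda)$ from its moments \hfill\COMMENT{Lemma \ref{lem:learn}}
\STATE for each such class, turn the fit into a new $\hat f_b\in\cP_M$ \hfill\COMMENT{Lemma \ref{lem:proj}}
\STATE $\lambda\leftarrow\lambda/2$
\ENDWHILE
\STATE Run Step 3 once more. \textbf{Output} $\hat x\leftarrow\hat f(Z)+\lambda\Lambda^{-1}v$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cs}
Consider the decoder \eqref{eq:dec} with a Gaussian seed and fixed depth and hidden widths, and let $K$ satisfy \eqref{eq:K}. Suppose that $n\ge K^C$ in the masked model, or $n\ge K^C\sqrt d$ in the plain model. With probability $1-O(1/d)$, the following holds simultaneously for all $x^*\in\cS$ and all $0\le\nu\le\bar\nu$. Given $y=Ax^*+\nu\Gamma_0$, Algorithm \ref{alg:cs} runs in time $(nd)^{O(1)}$ and returns $\hat x$ with
\[
\|\hat x-x^*\|\le\epsilon\|x^*\|+\bar\nu/K .
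\]
\end{theorem}

\sketch We measure the error in each class by $\E\min\{(f_b-\hat f_b)^2/\lambda^2,1\}$, and we keep it below $s/d_b$ as $\lambda$ is halved. Clipping removes the dependence on the size of the weights.

A residual supported on a thin region may be almost uncorrelated with all low-degree polynomials. Its \emph{square} then has a large correlation with one of them (Lemma \ref{lem:moment}). Linear and quadratic statistics therefore always reveal a useful direction. An entropy potential bounds the number of steps by $\mathrm{poly}(K)$. It also lets us discard old directions, so that every search takes place in bounded dimension.

In the plain model, Lemma \ref{lem:rec}(b) supplies the quadratic statistics. In the masked model, the large entries of $\bar r$ are a random sample of pixels, drawn with probability proportional to the squared clipped residual. Sparse recovery finds this sample.

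\medskip
The factor $\sqrt d$ is forced by a simple image. Let $L=2$, $k_2=3$ and $k=k_1-1$, and write a row of the seed as $(t,z)\in\R\times\R^k$. For a unit vector $w$ and $\delta>0$, three neurons compute the \emph{slab}
\begin{equation}\label{eq:slab}
\sigma\Big(\frac{\ip wz}\delta+t\Big)+\sigma\Big(\frac{\ip wz}\delta-t\Big)-2\sigma\Big(\frac{\ip wz}\delta\Big)=\Big(|t|-\frac{|\ip wz|}{\delta}\Big)_+ .
\end{equation}

\begin{theorem}\label{thm:lattice}
Assume that no polynomial-time quantum algorithm solves the worst-case lattice problem GapSVP within any polynomial factor. Consider the plain linear model with $L=2$, $k_2=3$, nearest-neighbor upsampling and a Gaussian seed. Let $d_1=k^a$ for a fixed integer $a\ge8$, and let $n\le\sqrt d/k$.

Then no randomized polynomial-time algorithm has the following guarantee for all large $k$: whenever $x^*\in\cS$ and $\nu\le\bar\nu\le k^2\|x^*\|$ are chosen as functions of the seed, it returns $\hat x$ with $\|\hat x-x^*\|\le\|x^*\|/2$ with probability at least $1/2$.
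\end{theorem}

Theorem \ref{thm:cs} with $K=4k^2$ and $\epsilon=1/4$ gives exactly this guarantee from $k^C\sqrt d$ plain measurements, or from $k^C$ masked ones. The constant $C$ does not depend on $a$. Taking $a$ large shows that no bound of the form $k^{O(1)}d^{1/2-c}$ is possible in the plain model.

\medskip
\sketch CLWE samples let us label the points near a periodic family of hidden parallel hyperplanes. Three neurons can represent only the central hyperplane. We therefore resample the length of each point. This preserves the central hyperplane and smears out the others. Given the new seed, the unwanted labels form a random sparse vector. Below about $\sqrt d$ measurements, its contribution is statistically indistinguishable from Gaussian noise.

\section{Compressive phase retrieval with a decoder prior}

In the masked model, Algorithm \ref{alg:cs} uses the data only through $\|y\|$ and the proxy. It therefore suffices to build a proxy from magnitudes. For $x'\in\R^d$ define
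\[
N(x')=x'x'^\top+\frac1{2n}\sum_j\big(ny_j^2-\ip{a_j}{x'}^2\big)(a_ja_j^\top-I).
\]

\begin{algorithm}[h]
\caption{Proxy for magnitude-only measurements.}\label{alg:pr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\hat f,\lambda,v$. Let $i_0$ be a fixed maximizer of $N(0)_{ii}$. \hfill\COMMENT{anchor pixel}
\STATE $x'\leftarrow\Lambda\hat f(Z)+\lambda v$; if $\|x'\|>4\|y\|$, set $x'\leftarrow0$
\STATE $x''\leftarrow$ column $i_0$ of $N(x')$, divided by $\sqrt{N(x')_{i_0i_0}}$
\STATE \textbf{Output} $p(v)\leftarrow(x''-\Lambda\hat f(Z))/\lambda$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pr}
Consider the decoder of Theorem \ref{thm:cs} and the masked model with $n\ge K^C$. With probability $1-O(1/d)$, the following holds simultaneously for all $x^*\in\cS$. Given $y=|Ax^*|$, Algorithm \ref{alg:cs} with $\bar\nu=0$ and the proxy of Algorithm \ref{alg:pr} runs in time $(nd)^{O(1)}$ and returns $\hat x$ with $\min_\pm\|\hat x\pm x^*\|\le\epsilon\|x^*\|$.
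\end{theorem}

\sketch After masking, every image in $\cS$ has a pixel that carries a $K^{-C}$ fraction of its energy. This pixel serves as a phase reference. By Lemma \ref{lem:rec}(c), the error in $N(x')$ is proportional to the distance from $x'$ to $\Lambda x^*$. The new proxy therefore obeys the same estimate as the linear one.

\medskip
We now turn to noiseless lower bounds without the mask. A \emph{degree-$D$ estimator} is one whose entries are polynomials of degree at most $D$ in the entries of $A$. Its coefficients may be arbitrary functions of $y$ and the seed.

\begin{theorem}\label{thm:ld}
Consider the plain model with $L=2$, $k_2=3$, either upsampling rule and a Gaussian seed. Let $x^*\in\cS$ be the image of the slab \eqref{eq:slab} with $\delta=d_1^{-1/2}$ and uniformly random $w$, scaled to unit norm. Let $1\le D\le c\min(k_1,\sqrt d)/\log d$. Let $\Theta$ be either $x^*$ or $x^*x^{*\top}$. Every degree-$D$ estimator $\hat\Theta$ satisfies
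\[
\E\|\hat\Theta-\Theta\|_F^2\ge
\begin{cases}
1-C\,(D^3n/\sqrt d)^{1/2}&\text{if }y=Ax^*,\\[2pt]
1-C\,(D^6n/d)^{1/4}&\text{if }y=|Ax^*| .
\end{cases}
\]
\end{theorem}

The zero estimator has error $1$. In the exponentially unlikely event that the slab contains no seed row, we take $x^*$ to be any unit vector in $\cS$.

\medskip
\sketch Two independent slabs each contain about $\sqrt d$ seed rows, and typically share $O(1)$ of them. The norms of the low-degree terms of the likelihood depend only on this overlap. Magnitudes erase the odd terms, which replaces $n$ by $\sqrt n$.

\appendix

\section{Projection to the network prior from two moments}

This appendix constructs Steps 4 and 5 of Algorithm \ref{alg:cs}. We start with the structural fact on which they rest.

\begin{lemma}\label{lem:moment}
For all $M,m$ there are $D_0$ and $C$ such that every $\varphi\in\cP_M$ on $\R^m$ satisfies
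\[
\Var\varphi\le C\sum_{1\le|\alpha|\le D_0}\Big(\|\varphi\|_2\,|\E\varphi h_\alpha|+|\E\varphi^2h_\alpha|\Big).
\]
\end{lemma}

\begin{proof}
We claim that for some $D_0$ and $c>0$, every $F\in\cP_M$ with $\E F=0$ and $\E F^2=1$ satisfies $|\E Fh_\alpha|+|\E F^2h_\alpha|\ge c$ for some $1\le|\alpha|\le D_0$.

Otherwise there is a sequence $F_j$ of such functions for which both expectations tend to zero for every $\alpha\ne0$. Let $\gamma$ be the Gaussian measure. Then $F_j\to0$ weakly in $L^2(\gamma)$. All moments of the probability measures $F_j^2\gamma$ converge to those of $\gamma$, so $F_j^2\gamma\to\gamma$ weakly.

Normalize the cuts of $F_j$ in $L^2$, replacing a zero cut by the constant $1$. Along a subsequence they converge to nonzero affine functions. Take an open ball $B$ whose closure avoids the zero sets of these limits. For large $j$, the function $F_j$ is affine on $B$. Weak convergence in a finite-dimensional space is strong convergence, so $\int_BF_j^2\,d\gamma\to0$. But weak convergence of the measures gives $\liminf\int_BF_j^2\,d\gamma\ge\gamma(B)>0$. This proves the claim.

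If $\Var\varphi>0$, apply the claim to $F=(\varphi-\E\varphi)/\sqrt{\Var\varphi}$. For some $\alpha$ this gives
\[
c\Var\varphi\le\sqrt{\Var\varphi}\,|\E\varphi h_\alpha|+|\E\varphi^2h_\alpha-2\,\E\varphi\,\E\varphi h_\alpha|\le3\|\varphi\|_2|\E\varphi h_\alpha|+|\E\varphi^2h_\alpha| .\qedhere
\]
\end{proof}

\paragraph{Rounding.} Every nonzero affine function $\ell$ satisfies
\begin{equation}\label{eq:anti}
\Pr(|\ell(z)|\le t\|\ell\|_2)\le Ct .
\end{equation}
In bounded dimension, rounding the coefficients of a normalized cut to multiples of $\theta^2$ therefore changes its sign with probability $O(\theta)$. We always take $\theta=d^{-C}$ with $C$ large enough, so that all grids have polynomial size.

The Gaussian integrals of known functions below have bounded dimension. After the Hermite factors are truncated, their integrands have size and variation at most $d^{O(1)}$ along every line. A grid thus computes them to any inverse-polynomial accuracy in polynomial time. Our tests and estimates are $d^{O(1)}$-Lipschitz in these integrals, so we omit the quadrature errors.

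\begin{lemma}\label{lem:learn}
Fix $M$, and let $m=M+2^M$, $k=O(K)$ and $1\le R\le\sqrt d$. Let $\rho\in\cP_M$ on $\R^k$ be unknown, with $|\rho|\le R$ and $\E\rho^2\le1$. Suppose that we may ask for
\begin{enumerate}
\item[(Q1)] $\E[\rho g]$, for tests $g$ with $|g|\le R$ and $\E g^2\le1$;
\item[(Q2)] $\E[\rho^2g]$, for tests $g$ with $|g|\le1$.
\end{enumerate}
There is $\tau=K^{-C}$ such that, if all answers have error at most $\tau$, an algorithm finds in time $d^{O(1)}$ a function $\hat a$ with $\E(\rho-\hat a)^2\le K^{-3}$. This function depends only on the projection onto a known subspace of dimension at most $m$. All tests belong to a family $\cG$ of size at most $\exp(K^C)$ that depends on neither $\rho$ nor the answers. The constants do not depend on $R$.
\end{lemma}

\begin{proof}
\emph{Models.} Let $V$ be a subspace of dimension at most $2m$. We construct a list $\cN(V)$ of $d^{O(1)}$ functions $\phi=\clip_R\phi_0$, with $\phi_0\in\cP_M$ on $V\times\R^m$. It approximates, within $d^{-C}$ in $L^2$, every $\varphi\in\cP_M$ on $V\times\R^m$ with $|\varphi|\le R$ and $\E\varphi^2\le1$.

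To obtain the approximation, round the cuts of $\varphi$ and all pieces of norm at most $R/\theta$. By \eqref{eq:anti}, a piece of larger norm is active with probability $O(\theta)$, so we replace it by zero. After clipping, the error is $O(R\sqrt\theta)$. We keep only models with $\E\phi^2\le2$.

For a function $\phi(z_V,\zeta)$, define
\[
a_\phi^\alpha(z_V)=\E_\zeta[\phi\,h_\alpha(\zeta)],\qquad b_\phi^\alpha(z_V)=\E_\zeta[\phi^2h_\alpha(\zeta)],
\]
and omit $\alpha$ when it is zero. For a model, these functions depend only on $z_{V_\phi}$. Here $V_\phi\subset V$ is spanned by the $V$-components of the gradients of the cuts and pieces of $\phi_0$, so $\dim V_\phi\le m$.

Let $W=P_{V^\perp}V_\rho$. We can write $\rho(z)=\varphi(z_V,\zeta)$, where $\zeta$ lists the coordinates of $z_W$, padded with unused coordinates. We call the element of $\cN(V)$ closest to $\varphi$ the \emph{correct} model.

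\emph{Potential.} Let $a_V=\E[\rho\mid z_V]$, $b_V=\E[\rho^2\mid z_V]$ and $\psi(t)=(1+t)\ln(1+t)$. Set
\[
\Psi(V)=\E\big[a_V^2+\psi(b_V)\big].
\]
Since $b_V\le d$ and $\E b_V\le1$, we have $0\le\Psi\le5K$. For $V\subset V'$, the identity $\psi''(t)=1/(1+t)$ and the Cauchy--Schwarz inequality give
\begin{align}
\Psi(V')-\Psi(V)&\ge\|a_{V'}-a_V\|_2^2+\E\frac{(b_{V'}-b_V)^2}{2(1+b_{V'}+b_V)}\notag\\
&\ge\|a_{V'}-a_V\|_2^2+\tfrac16\|b_{V'}-b_V\|_1^2 .\label{eq:gain}
\end{align}
Define the score of a model by
\[
\mathrm{sc}(\phi)=\E\big[2\rho a_\phi-a_\phi^2+\psi(b_\phi)+\psi'(b_\phi)(\rho^2-b_\phi)\big].
\]
Two queries estimate it within $O(K\tau)$. By convexity, $\mathrm{sc}(\phi)\le\Psi(V_\phi)$. Since $\psi''\le1$, the correct model for $V$ has $\mathrm{sc}(\phi)\ge\Psi(V)-d^{-C}$. Thus we can reduce $V$ to dimension $m$ with almost no loss of potential.

\emph{New directions.} Put $\kappa=K^{-3}/2$. Suppose that $\dim V\le m$ and $\E(\rho-a_V)^2>\kappa$. Apply Lemma \ref{lem:moment} to $\varphi(z_V,\cdot)$, integrate over $z_V$, and use Cauchy--Schwarz. For some $\alpha$ of degree $t\in[1,D_0]$ we obtain
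\[
\|a^\alpha_\varphi\|_2\ge c\kappa\qquad\text{or}\qquad\|b^\alpha_\varphi\|_1\ge c\kappa .
\]
This $\alpha$ involves no unused coordinate. Let $\phi$ be the correct model. In the first case take $j=1$ and $g=a^\alpha_\phi/\sqrt2$. In the second take $j=2$ and $g=\clip_1b^\alpha_\phi$. Then $g$ is admissible for (Q$j$), and
\[
\E[\rho^jg(z_V)h_\alpha(\zeta)]\ge c\kappa^2 .
\]
For $j=2$ this uses $\min(b^2,|b|)\ge\beta|b|-\beta^2$, with $\beta$ a small multiple of $\kappa$.

Identify the degree-$t$ Hermite component of $\E[\rho^jg(z_V)\mid z_{V^\perp}]$ isometrically with a symmetric tensor $T$. Then $T\in W^{\otimes t}$ and $\|T\|_F\ge c\kappa^2$. We estimate all coordinates of $T$ by queries, clipping each Hermite factor at $K^{D_0}$ and rescaling. By \eqref{eq:hyper}, clipping changes an expectation by at most $de^{-cK^2}$. We obtain $\hat T$ with $\|\hat T-T\|_F\le\tau':=K^C\tau$.

Let $E\subset V^\perp$ be spanned by the top $m$ left singular vectors of the first-mode flattening of $\hat T$, or by all of them if there are fewer. Round their coordinates to precision $d^{-C}$. The flattening of $T$ has rank at most $m$, so projecting one mode of $T$ onto $E$ changes it by at most $3\tau'$. Hence, for $\tau$ small enough,
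\[
\|P_E^{\otimes t}T\|_F\ge\|T\|_F-3t\tau'\ge c\kappa^2 .
\]
So there is a polynomial $h(z_E)$ of degree $t$, with mean zero and unit norm, such that $\E[\rho^jgh]\ge c\kappa^2$.

Let $V'=V\oplus E$. If $j=1$, then $\E[(a_{V'}-a_V)gh]\ge c\kappa^2$ and $\|gh\|_2\le1$, so $\|a_{V'}-a_V\|_2\ge c\kappa^2$. If $j=2$, then $\E[(b_{V'}-b_V)gh]\ge c\kappa^2$, and clipping $h$ gives $\|b_{V'}-b_V\|_1\ge c\kappa^2K^{-D_0}$. In both cases \eqref{eq:gain} yields
\[
\Psi(V')\ge\Psi(V)+2\Delta,\qquad\Delta=c\kappa^4K^{-2D_0}.
\]

\emph{The algorithm.} Start from $V=\{0\}$. In each step, compute a space $E$ for every choice of $\phi\in\cN(V)$, $\alpha$ and $j$. Among all models in all the lists $\cN(V\oplus E)$, select a model $\phi'$ of largest estimated score. Replace $V$ by $V_{\phi'}$.

For $\tau$ small enough, $\Psi$ increases by at least $\Delta$ whenever $\E(\rho-a_V)^2>\kappa$. Within $5K/\Delta+1$ steps we therefore visit a space with $\E(\rho-a_V)^2\le\kappa$. Among the models of all visited spaces, output the $a_\phi$ with the largest estimate of
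\[
2\E\rho a_\phi-\E a_\phi^2=\E\rho^2-\E(\rho-a_\phi)^2 .
\]
Its squared error is at most $\kappa+O(\tau)\le K^{-3}$.

Choose all orthonormal bases by a fixed rule. Each step is then described by the rounded generators of $E$ and the index of a model, which take $O(k\log d)$ bits. A test is described by the previous steps and $O(k\log d)$ further bits. This proves the bound on $|\cG|$.
\end{proof}

The next lemma prevents the complexity of the estimate from growing between rounds. Write $Q_\lambda(F)=\E\min\{F^2/\lambda^2,1\}$.

\begin{lemma}\label{lem:proj}
Let $f,\hat f\in\cP_M$ and $r=(f-\hat f)/\lambda$. Let $a$ be a scalar multiple of an output of Lemma \ref{lem:learn}, with $|a|\le2$ and $\E(\clip_2r-a)^2\le\beta$, where $\beta\ge d^{-4}$. From $\hat f,a,\lambda$ one can compute, in time $d^{O(1)}$, a function $f'\in\cP_M$ with
\[
Q_{\lambda/2}(f-f')\le Q_\lambda(f-\hat f)+168\beta .
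\]
Each piece of $f'$ is either zero or within $d^{C}\lambda$ of a piece of $\hat f$ in $L^2$.
\end{lemma}

\begin{proof}
Let $V$ be the sum of $V_{\hat f}$ and the subspace on which $a$ depends. It has bounded dimension. For a candidate $f'$, put $r'=(f'-\hat f)/\lambda$ and
\[
\mathcal L(f')=\E\big[(2-|a|)^2\min\{(r'-a)^2,1\}\big].
\]
Considering $|r|\le2$ and $|r|>2$ separately shows that $\mathcal L(f)\le4\beta$.

For $\xi\in V^\perp$, let $f_\xi(z)=f(z_V+\xi)$. This function lies in $\cP_M$ and depends only on $z_V$. The Gaussian average of $\mathcal L(f_\xi)$ over $\xi$ equals $\mathcal L(f)$, so some $f_\xi$ has loss at most $4\beta$.

Round the cuts of this $f_\xi$. Round each piece within $\lambda/\theta$ of a piece of $\hat f$ to a grid of mesh $\lambda\theta$ around that piece. Any other piece $\pi$ satisfies $|\pi-\hat f|\ge3\lambda$ outside a set of probability $O(\theta)$, by \eqref{eq:anti}. Where this inequality holds, the minimum in $\mathcal L$ already equals $1$. Replacing $\pi$ by zero therefore costs only $O(\theta)$. A search over polynomially many candidates thus finds $f'$ with $\mathcal L(f')\le5\beta$.

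Finally, we have the pointwise inequality
\[
\min\{4(r-r')^2,1\}\le\min\{r^2,1\}+8(\clip_2r-a)^2+32(2-|a|)^2\min\{(r'-a)^2,1\}.
\]
If $|r|\ge1$, the first term on the right suffices. If $|r|<1$ and $|a|>3/2$, the second suffices. Otherwise $(2-|a|)^2\ge1/4$, and the triangle inequality applies. Taking expectations completes the proof.
\end{proof}

\section{Discussion on sample complexity}\label{app:disc}

Without a time limit, all four problems in Table \ref{tab} can be solved from $K^{O(1)}$ measurements. By Lemma \ref{lem:rec}(a), least squares over $\cS$ has error $O(\eta\nu)$. By Lemma \ref{lem:rec}(c), applied to the masked sum and difference of two images, magnitudes determine an image up to sign. The barriers in Theorems \ref{thm:lattice} and \ref{thm:ld} are therefore computational.

Our results determine the exponent of $d$, but not that of $k_1$. The exponent $C$ depends on the architecture, and our proof of Lemma \ref{lem:moment} does not make it explicit. The results do not cover growing depth or hidden width. Nor do they cover the uniform seeds of the main experiments in \cite{jh}, where Gaussian seeds are reported to work as well. The lattice bound uses noise that exceeds the signal by a power of $k_1$. The noiseless lower bounds, including the one for phase retrieval, apply only to low-degree estimators.

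\section{Proofs and supporting lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:patch}]
Pixel $i$ is computed by a ReLU network with $N=O(1)$ neurons from a bounded window of rows of $Z_1$. Let $z_i$ be the concatenation of these rows.

Group the pixels by their coordinates modulo a large constant multiple of $2^{L-1}$, and by their distances to the four borders, truncated at a constant. Within a class the windows are disjoint and the network is the same.

For each of the $2^N$ activation patterns, every pre-activation is an affine function of the input. The signs of these $N2^N$ functions determine the true pattern, layer by layer. Given the pattern, the output is affine. So $M=N2^N$ suffices.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
For a fixed unit vector $x$ and $t\le n$, we have $|\|\Gamma x\|^2-1|\le C\sqrt{t/n}$ with probability $1-2e^{-t}$. On a subspace of dimension $j$, the norm of a quadratic form is at most twice its maximum absolute value on a suitable net of $9^j$ points. Applying this to all sums of two subspaces, with $t=CJ$, proves (a).

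For (b), condition on $\Gamma x$. In distribution,
\[
\Gamma^\top\Gamma x=\beta x+\frac{\|\Gamma x\|}{\sqrt n}\,\xi,\qquad\beta=\|\Gamma x\|^2-\frac{\|\Gamma x\|}{\sqrt n}\ip x\xi,
\]
where $\xi\sim N(0,I_d)$ is independent of $\Gamma x$. The error in (b) equals
\[
(\beta^2-1)\sum_ig_ix_i^2+\frac{2\beta\|\Gamma x\|}{\sqrt n}\sum_ig_ix_i\xi_i+\frac{\|\Gamma x\|^2}n\sum_ig_i(\xi_i^2-1).
\]
By Gaussian tail bounds and Bernstein's inequality, its absolute value is at most $C(\sqrt{t/n}+(\sqrt{dt}+t)/n)$ with probability $1-O(e^{-t})$. The error is a quadratic form in $x$, so the same net argument applies.

In (c), the error is a four-linear form. For fixed unit arguments it is a centered Gaussian polynomial of degree four with variance $O(1/n)$. By \eqref{eq:hyper}, it is at most $CJ^2/\sqrt n$ on all quadruples from fixed orthonormal bases of the subspaces, with the required probability. Expanding four unit vectors in these bases loses a factor of at most $J^2$.
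\end{proof}

For $\tau\in(0,1)$, define the ramp $\chi(t)=4\min\{10|\soft(t)|/\tau,1\}$. If $u$ is uniform on $(0,1)$, then $\Pr(|t|/\sqrt u\ge v)=\min\{t^2/v^2,1\}$ for $v>0$. Consequently
\begin{align}
(1-\tau/10)(\clip_2t)^2&\le\E_u\chi(t/\sqrt u)\le(\clip_2t)^2,\label{eq:ramp}\\
\E_u\min\{t^2/u,1\}&=\Phi(\min\{t^2,1\}),\qquad\Phi(v)=v(1+\ln(1/v)).\label{eq:Phi}
\end{align}
The function $\Phi$ is increasing and concave on $[0,1]$.

\begin{lemma}\label{lem:vc}
Fix $\tau$ and, for each class, a family of at most $\exp(K^{C_0})$ functions $g$ with $|g|\le1$. There is $H=K^C$, with $C$ depending only on $C_0$ and the architecture, such that with probability $1-O(1/d)$,
\[
\Big|\sum_{i\in I_b}F(z_i,u_i)-d_b\E F\Big|\le\sqrt{Hd_b\E|F|}+H .
\]
This holds for every class $b$, every $g$ in its family, every $r\in\cP_{2M}$, and every $F$ among
\[
g^2,\quad g\clip_2r,\quad g(\clip_2r)^2,\quad g\chi(r/\sqrt u),\quad\min\{r^2,1\},\quad\min\{r^2/u,1\},\quad\mathbf 1\{r^2>u\}.
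\]
\end{lemma}

\begin{proof}
We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{bbl}. Consider $N$ independent samples and a family of sets of VC dimension $v$. With probability $1-e^{-t}$, the number of samples in every set differs from its mean $\mu$ by at most $\sqrt{H_0\mu}+H_0$, where $H_0=C(v\log(2N)+t)$.

For fixed $g$, the level sets $\{\pm F>t'\}$ are defined by Boolean formulas of bounded size. Their atoms are polynomial inequalities of bounded degree in $t'$ and the $O(k_1)$ coefficients of $r$. Such a family has VC dimension $O(k_1)$ \cite{gj}. Apply the inequality with a union bound over $g$ and $b$. Then integrate over $t'\in(0,4)$ and use Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cs}]
\emph{Parameters.} Apply Lemma \ref{lem:learn} to a class $\cP_{M'}$ containing all clipped members of $\cP_{2M}$. This fixes $\tau$ and a bound on $|\cG|$, and Lemma \ref{lem:vc} then fixes $H$. Choose, in this order,
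\[
s=\lceil CH/\tau^2\rceil,\qquad s'=\lceil CKs\rceil,\qquad\eta_1=\frac{\tau^2}{CK^2s'},\qquad\eta=\frac{\eta_1}{50K\sqrt{s'}} .
\]
These numbers and their inverses are $K^{O(1)}$. Call a class \emph{large} if $d_b>s$. For a large class put $q=s/d_b$ and $R=q^{-1/2}$. Multiply its (Q1) tests by $\sqrt q$, so that they satisfy $|g|\le1$ and $\E g^2\le q$. We work on the event of Lemma \ref{lem:vc} for the resulting families. We also assume that all $u_i\ge d^{-2}$ and $\|z_i\|\le d$, which fails with probability $O(1/d)$.

Treat $\Gamma_0$ as an extra column of $\Gamma$, so that $y=[\Gamma\ \Gamma_0](\Lambda x^*,\nu)$. Consider the following vectors in $\R^{d+1}$:
\begin{itemize}
\item all $(\Lambda r(Z)+v,t)$, with $r_b\in\cP_{2M}$, $v$ a $2s'$-sparse vector, and $t\in\R$;
\item all multiples of the vectors $(\sqrt{u_i}\,g(z_i)\mathbf 1\{i\in I_b\})_i$, for tests $g$, with last coordinate zero.
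\end{itemize}
The cuts induce at most $d^{O(k_1)}$ sign patterns on the pixels. Given the seed and the mask, these vectors therefore lie in a union $\cX$ as in Lemma \ref{lem:rec}, with $K\le J\le K^{O(1)}$. We work on the event of part (a). In the plain model we also use part (b), with weights $g(z_i)\mathbf 1\{i\in I_b\}$ and weight zero on the extra coordinate. The rest of the proof is deterministic.

\emph{The invariant.} Write $x^*=f(Z)$. We show that after $t$ rounds every large class satisfies
\begin{equation}\label{eq:inv}
Q_\lambda(f_b-\hat f_b)\le q\Big(\frac12+\frac{t}{2K^2}\Big).
\end{equation}
The initial scale $\lambda_0$ satisfies $\|x^*\|\le\|\Lambda x^*\|\le\lambda_0\le4d\|x^*\|+5\bar\nu$. Hence $\sum_i\min\{(x_i^*/\lambda_0)^2,1\}\le1$. Lemma \ref{lem:vc} gives $d_bQ_{\lambda_0}(f_b)\le5H\le s/2$, which is \eqref{eq:inv} for $t=0$.

Assume that \eqref{eq:inv} holds for some $t\le K^2$. Lemma \ref{lem:vc}, together with \eqref{eq:Phi} and Jensen's inequality in the masked model, gives
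\begin{equation}\label{eq:tail}
\sum_i\min\{\bar r_i^2,1\}\le s' .
\end{equation}
Here each small class contributes at most $s$. The stopping rule ensures that $\nu/\lambda\le40K\sqrt{s'}$. By Lemma \ref{lem:rec}(a), the proxy satisfies
\begin{equation}\label{eq:proxy}
|\ip{p(v)-\bar r}{h}|\le\eta\big(\|\bar r-v\|+\nu/\lambda\big)\|h\|
\end{equation}
for all $s'$-sparse $v$ and all $h$ with $(h,0)\in\cX$.

\emph{Step 3.} By \eqref{eq:tail}, the vector $e=\soft(\bar r)$ is $s'$-sparse and $\|\bar r-e\|\le2\sqrt{s'}$. Let $v^+=\mathrm{top}_{s'}(p(v))$, and let $\Omega$ be the union of the supports of $v^+$ and $e$. Optimality of $v^+$ gives $\|v^+-e\|\le2\|(p(v)-e)_\Omega\|$. Therefore
\[
\|\bar r-v^+\|\le2\eta\big(\|\bar r-v\|+\nu/\lambda\big)+6\sqrt{s'} .
\]
The last statement of Lemma \ref{lem:proj} implies $\|\bar r\|\le d^C2^{K^2}$. So after $K^3$ iterations, with $p=p(v)$, we have
\begin{equation}\label{eq:iht}
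\|\bar r-v\|\le7\sqrt{s'},\qquad|\ip{p-\bar r}h|\le\eta_1\|h\|\quad\text{for }(h,0)\in\cX .
\end{equation}
In particular $\|p-\bar r\|_\infty\le\eta_1<1$. Thus $|p_i|$ or $|\bar r_i|$ can exceed $2$ only at the at most $s'$ pixels where $|\bar r_i|>1$.

\emph{Answering the queries.} Fix a large class, and put $r=(f_b-\hat f_b)/\lambda$ and $\varrho=\clip_2r$. By \eqref{eq:inv}, $\rho=\varrho/(2\sqrt q)$ satisfies the hypotheses of Lemma \ref{lem:learn}. It suffices to estimate $d_b\E[g\varrho]$ and $d_b\E[g\varrho^2]$ within $\tau s$. Each function $F$ used below has $\E|F|\le4q$, so its sampling error is at most $\tau s/10$. All sums are over $I_b$, and $g_i=g(z_i)$.

For (Q1), use $\sum_ig_i\clip_2(\sqrt{u_i}\,p_i)$. Its difference from $\sum_ig_i\varrho(z_i)$ is
\[
\sum_ig_i\sqrt{u_i}\,(p_i-\bar r_i)-\sum_ig_i\big(\soft(\sqrt{u_i}\,p_i)-\soft(\sqrt{u_i}\,\bar r_i)\big).
\]
Since $\sum_ig_i^2\le3s$, the absolute value of this difference is at most $\eta_1(\sqrt{3s}+s')\le\tau$.

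For (Q2) in the masked model, use $\sum_ig_i\chi(p_i)$. It differs from $\sum_ig_i\chi(\bar r_i)$ by at most $40s'\eta_1/\tau\le\tau$. By \eqref{eq:ramp}, the quantity $d_b\E[g\chi(r/\sqrt u)]$ is within $0.4\tau s$ of $d_b\E[g\varrho^2]$.

For (Q2) in the plain model, put $\hat e=\soft(p)$. This vector is $s'$-sparse, and $\sum_i|\hat e_i-e_i|\le s'\eta_1$. We can compute
\[
y'=(y-A\hat f(Z))/\lambda-\Gamma\hat e=[\Gamma\ \Gamma_0]\big(\bar r-\hat e,\ \nu/\lambda\big).
\]
The measured vector lies in $\cX$ and has squared norm $O(K^2s')$. Moreover $\bar r-\hat e=\clip_2\bar r+(e-\hat e)$. By Lemma \ref{lem:rec}(b), the statistic
\[
\sum_ig_i\big((\Gamma^\top y')_i^2-\|y'\|^2/n\big)
\]
is within $O(\eta K^2s'+s'\eta_1)\le\tau$ of $\sum_ig_i\varrho(z_i)^2$. In all three cases the total error is below $\tau s$.

\emph{Conclusion.} Lemma \ref{lem:learn} yields $a=2\sqrt q\,\hat a$ with $|a|\le2$ and $\E(\varrho-a)^2\le4q/K^3$. By Lemma \ref{lem:proj}, the round increases the left side of \eqref{eq:inv} by at most $672q/K^3\le q/(2K^2)$. This proves the invariant.

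Since $\|\Lambda^{-1}\|\le1$, \eqref{eq:iht} shows that the output has error at most $7\lambda\sqrt{s'}$. If the loop stops early, this is at most $\bar\nu/K$. Otherwise it is at most
\[
7\sqrt{s'}\,2^{-K^2}\big(4d\|x^*\|+5\bar\nu\big)\le\epsilon\|x^*\|+\bar\nu/K,
\]
by \eqref{eq:K}. Every step takes time $(nd)^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pr}]
We keep the parameters and events of the previous proof, with $\nu=0$. Since $\|y\|=\|Ax^*\|$, it suffices to prove \eqref{eq:proxy} for the new proxy, for one of the two images $\pm x^*$. We may assume that $\bar x=\Lambda x^*$ is nonzero.

\emph{A large pixel exists.} Scale $x^*$ so that $\|\bar x\|_\infty=1$. Then no pixel satisfies $f_b(z_i)^2>u_i$. Lemma \ref{lem:vc} with $F=\mathbf 1\{f_b^2>u\}$ gives $d_b\E\min\{f_b^2,1\}\le3H$. Using \eqref{eq:Phi}, Jensen's inequality and Lemma \ref{lem:vc} again,
\[
\|\bar x\|^2=\sum_i\min\{\bar x_i^2,1\}\le CHK .
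\]
Thus $\|\bar x\|_\infty\ge\beta\|\bar x\|$ for every $x^*\in\cS$, where $\beta=(CHK)^{-1/2}$.

\emph{The proxy.} Now scale so that $\|\bar x\|=1$. Then $1/2\le\|y\|\le2$. The reset in Algorithm \ref{alg:pr} ensures $\|x'\|\le8$, and it does not increase $\|\bar x-x'\|$. Apply Lemma \ref{lem:rec}(c) with accuracy $\eta_0=c\eta\beta^2$ to $\bar x-x'$ and $\bar x+x'$. This requires only $n\ge K^C$. For unit vectors $h,h'$ with $(h,0),(h',0)\in\cX$, we obtain
\[
\big|h^\top\big(N(x')-\bar x\bar x^\top\big)h'\big|\le5\eta_0\|\bar x-x'\|=:e_0\le45\eta_0 .
\]
Taking $x'=0$ shows that $\bar x_{i_0}^2\ge\beta^2/2$. Choose the sign of $x^*$ so that $\bar x_{i_0}>0$.

For general $x'$, the inner product of $h$ with column $i_0$ of $N(x')$ is within $e_0$ of $\ip h{\bar x}\bar x_{i_0}$. The diagonal entry $N(x')_{i_0i_0}$ is within $e_0$ of $\bar x_{i_0}^2$. Hence
\[
|\ip{x''-\bar x}h|\le Ce_0/\beta^2\le\eta\|\bar x-x'\|\le\eta\lambda\|\bar r-v\| .
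\]
Since $p(v)-\bar r=(x''-\bar x)/\lambda$, this is \eqref{eq:proxy}.
\end{proof}

For Theorem \ref{thm:lattice} we use the main theorem of \cite{clwe}, rescaled to standard Gaussians; in their notation, $\gamma=\sqrt{2\pi k}\ge2\sqrt k$. Let $w$ be a uniformly random unit vector in $\R^k$, and fix $b>0$. A CLWE sample is a pair
\[
\big(g,\ \sqrt k\ip wg+e\bmod1\big),\qquad g\sim N(0,I_k),\quad e\sim N(0,k^{-b}).
\]
Under the assumption of Theorem \ref{thm:lattice}, no polynomial-time algorithm distinguishes polynomially many such samples, with constant advantage, from samples whose second coordinate is independent and uniform.

\begin{lemma}\label{lem:hide}
Let $n\le2\sqrt d/k$ and $\frac34\sqrt d\le\nu^2\le\sqrt d$. Let $\zeta\in[0,\sqrt k]^d$ be independent of $(\Gamma,\Gamma_0)$ and have independent entries, each nonzero with probability at most $p=48k^{-3/2}d^{-1/2}$. Reset $\zeta$ to zero if $\|\zeta\|^2>\sqrt d/4$, and put
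\[
y=\Gamma\zeta+\sqrt{\nu^2-\|\zeta\|^2}\,\Gamma_0 .
\]
Then the reset has probability $O(k^{-1/2})$, and $(\Gamma,y)$ is within $O(k^{-3/2})$ of $(\Gamma,\nu\Gamma_0)$ in total variation. Moreover, every estimator $\hat u(\Gamma,y)$ with $\|\hat u\|\le1$ satisfies $\E\ip{\hat u}\zeta=O(1/k)$.
\end{lemma}

\begin{proof}
The first claim follows from $\E\|\zeta\|^2\le kpd$ and Markov's inequality.

Let $\E_0$ denote expectation when $\zeta=0$, and let $L_\zeta$ be the likelihood ratio for a given $\zeta$. For one row, Mehler's formula gives the ratio $\sum_l(\|\zeta\|/\nu)^lh_l(\sqrt n\,y_j/\nu)h_l(\ip{a_j}{\zeta}/\|\zeta\|)$. Let $\zeta'$ be an independent copy, and let $N$ be the size of the common support. Then $\ip\zeta{\zeta'}\le\min\{kN,\nu^2/3\}$, so
\[
\E_0L_\zeta L_{\zeta'}=\big(1-\ip\zeta{\zeta'}/\nu^2\big)^{-n}\le e^{6N}.
\]
Also $\E e^{7N}\le(1+e^7p^2)^d=1+O(k^{-3})$. The chi-square divergence is thus $O(k^{-3})$, which proves the second claim. Finally, by Cauchy--Schwarz,
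\[
(\E\ip{\hat u}\zeta)^2\le\E_0\|\E_\zeta[\zeta L_\zeta]\|^2\le k\,\E[Ne^{6N}]\le k\,\E[e^{7N}-1]=O(k^{-2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
The matrix $U_1/2$ is an isometry. Given a Gaussian $n\times d_1$ matrix, we can sample a Gaussian $A$ for which $AU_1/2$ equals it. We may therefore omit the upsampling, write $d$ for $d_1$, and assume $n\le2\sqrt d/k$. Suppose that a recovery algorithm with the stated guarantee exists. Set
\[
\delta=k^{-3}d^{-1/2},\qquad\bar\nu^2=\sqrt d .
\]

\emph{The distinguisher.} Take $d$ samples $(g_i,c_i)$, with CLWE noise variance $d^{-20}$. Draw independent $t_i\sim N(0,1)$, and independent lengths $R_i$ distributed as $\|g_i\|$. Put $z_i=R_ig_i/\|g_i\|$. The rows $(t_i,z_i)$ form an exactly Gaussian seed. Define
\[
\xi_i=\Big(|t_i|-\frac{R_i}{\|g_i\|}\cdot\frac{\dist(c_i,\mathbb Z)}{\delta\sqrt k}\Big)_+
\]
if $|t_i|\le\sqrt k$ and $R_i,\|g_i\|\in[\sqrt k/2,2\sqrt k]$, and put $\xi_i=0$ otherwise. With probability $1-o(1)$, this truncation affects no index.

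If $\|\xi\|^2>\bar\nu^2/4$, answer ``uniform''. Otherwise draw $\Gamma,\Gamma_0$ and run the recovery algorithm on
\[
y=\Gamma\xi+\sqrt{\bar\nu^2-\|\xi\|^2}\,\Gamma_0 .
\]
Let $\hat u=\hat x_+/\|\hat x_+\|$, with $\hat u=0$ if $\hat x_+=0$. Answer ``CLWE'' exactly when $\ip{\hat u}\xi\ge1$.

\emph{Uniform samples.} Given the seed, the $\xi_i$ are independent. Each is nonzero with probability at most $8\delta k\le p$. Apply Lemma \ref{lem:hide} with $\zeta=\xi$ and $\nu=\bar\nu$. Since $\ip{\hat u}\xi\ge0$, Markov's inequality shows that the answer is ``CLWE'' with probability $O(1/k)$.

\emph{CLWE samples.} First suppose that the CLWE noise is zero. Let $x^*$ be the slab image \eqref{eq:slab} for $w$ and $\delta$. Its entries are independent given $w$, and their second and fourth moments are of order $\delta$. Since $\delta d\ge k$, Chebyshev's inequality gives
\[
\|x^*\|^2=\Theta(\delta d)=\Theta(\bar\nu^2/k^3)
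\]
with probability $1-o(1)$. In particular $\bar\nu\le k^2\|x^*\|$ and $\|x^*\|\to\infty$.

Put $\zeta_i=\xi_i\mathbf 1\{\sqrt k|\ip w{g_i}|>1/2\}$, and suppose that no index is truncated. Where the indicator is zero we have $\xi_i=x_i^*$. Where it is one we have $|\ip w{z_i}|\ge1/(8\sqrt k)$, and so $x_i^*=0$. Thus $\xi=x^*+\zeta$, with disjoint supports.

Condition on $w$ and the seed. The lengths $\|g_i\|$ remain independent, and their density is at most $1$. Let $\alpha_i=\sqrt k|\ip w{z_i}|/R_i$, which is now fixed. If $\zeta_i\ne0$, then $\alpha_i\ge1/(4\sqrt k)$, and $\alpha_i\|g_i\|$ lies within $4\delta k$ of a positive integer. At most $2\alpha_i\sqrt k+1\le6\alpha_i\sqrt k$ integers are possible. Each confines $\|g_i\|$ to an interval of length $8\delta k/\alpha_i$. Hence the $\zeta_i$ are independent, with
\[
\Pr(\zeta_i\ne0)\le48\delta k^{3/2}=p .
\]

Apply Lemma \ref{lem:hide} to $y-\Gamma x^*$, with $\nu^2=\bar\nu^2-\|x^*\|^2$. Jointly with $w$ and the seed, the pair $(\Gamma,y)$ is within $o(1)$ in total variation of the valid instance $(\Gamma,\Gamma x^*+\nu\Gamma_0)$. With probability at least $1/2-o(1)$ we therefore have $\|\hat x-x^*\|\le\|x^*\|/2$. Since $x^*\ge0$, the same bound holds for $\hat x_+$. Then
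\[
\ip{\hat u}\xi\ge\ip{\hat u}{x^*}\ge\|x^*\|/2\to\infty .
\]

Restoring the CLWE noise changes $\xi$ by at most $d^{-7}$ in norm, with probability $1-o(1)$. Given $\xi$ and $\Gamma$, the vector $y$ is Gaussian with variance at least $3\bar\nu^2/(4n)$ per coordinate, so its law changes by $o(1)$. Both thresholds in the distinguisher are met with ample slack. The advantage is thus at least $1/2-o(1)$, which contradicts \cite{clwe}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ld}]
\emph{Overlap.} Let $x,x'$ be the normalized images for independent directions $w,w'$ and the same seed. Put $\omega=\ip x{x'}$. We claim that
\begin{equation}\label{eq:overlap}
\E|\omega|^j\le(CD^2/\sqrt d)^j\qquad(1\le j\le2D).
\end{equation}
Let $v,v'\ge0$ be the slab values before upsampling. The matrix $U_1$ has entries in $[0,1]$, boundedly many nonzeros in each row and column, and an entry of at least $1/4$ in each column. Hence $\|U_1v\|\ge\|v\|/4$.

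Each $v_i$ exceeds $1/2$ with probability at least $c/\sqrt d$. By a Chernoff bound and concentration on the sphere, we have $\|v\|^2,\|v'\|^2\ge c\sqrt d$ and $|\ip w{w'}|\le1/2$, except with probability $Ce^{-c\min(k_1,\sqrt d)}\le d^{-D}$. On this event,
\[
0\le\omega\le\frac C{\sqrt d}\sum_{(i,i')}v_iv'_{i'},
\]
where the sum is over pairs with $(U_1^\top U_1)_{ii'}\ne0$.

Fix $w,w'$ with $|\ip w{w'}|\le1/2$. Split the pairs into $O(1)$ families, within each of which different pairs share no index. The terms in a family are then independent. The joint density of $\ip w{z_i}$ and $\ip{w'}{z_{i'}}$ is bounded. So, given $t_i$ and $t_{i'}$, a term is nonzero with probability at most $C|t_it_{i'}|/d$, and it never exceeds $|t_it_{i'}|$. Therefore $\sum\E(v_iv'_{i'})^l\le(Cl)^l$ for all $l\ge1$. Expanding over the at most $j^j$ partitions of $\{1,\dots,j\}$ bounds the $j$th moment of each family's sum by $(Cj^2)^j$. This proves \eqref{eq:overlap}.

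\emph{Likelihood expansion.} Since $\|x^*\|=1$, the vector $y$ is independent of $w$ and the seed. Let $\E_0$ and $\|\cdot\|_2$ refer to an unconditioned Gaussian matrix $A$. Given $x^*=x$ and $y$, any polynomial $F(A)$ has expectation $\sum_j\E_0[FL_{j,x}]$, where
\[
L_{j,x}=\sum_{\alpha\in\mathbb N^n,\ |\alpha|=j}h_\alpha(\sqrt n\,y)\,h_\alpha(\sqrt n\,Ax).
\]
For magnitudes, averaging over the unknown signs restricts this sum to $\alpha$ with all entries even. Orthogonality gives
\[
\E_0[L_{j,x}L_{j,x'}]=c_j(y)\,\omega^j,\qquad c_j(y)=\sum_\alpha h_\alpha(\sqrt n\,y)^2 .
\]
Counting multi-indices shows that $\E c_j(y)\le N^j$, where $N=n$ for linear measurements and $N=\sqrt n$ for magnitudes.

Let $L_j=\E_wL_{j,x}$ and $\beta=CD^2N/\sqrt d$. We may assume $D\beta\le1/4$, since otherwise the theorem is trivial. Define two functions of $y$ and the seed:
\[
X=e^2\sum_{j=1}^{2D}D^{j/2}\|L_j\|_2,\qquad Y=\sum_{j=0}^D\big\|\E_w[\Theta L_{j,x}]\big\|_2^2 .
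\]
The inner product of the two targets is $\omega$ or $\omega^2$. By \eqref{eq:overlap}, we therefore have $\E\|L_j\|_2^2\le\beta^j$, $\E X\le C\sqrt{D\beta}$ and $\E Y\le2\beta$.

\emph{Estimation error.} Condition on $y$ and the seed. For a polynomial $F$ of degree at most $D$, H\"older's inequality and \eqref{eq:hyper} give
\[
|\E_0[F^2L_j]|\le\|F\|_{2+2/D}^2\,\|L_j\|_{D+1}\le e^2D^{j/2}\|F\|_2^2\,\|L_j\|_2 .
\]
Summing over $j$ and over the entries of $\hat\Theta$, the conditional expectation of $\|\hat\Theta\|_F^2$ is at least $(1-X)\|\hat\Theta\|_2^2$. By Cauchy--Schwarz, the conditional expectation of $\ip{\hat\Theta}\Theta$ is at most $\sqrt Y\|\hat\Theta\|_2$. When $X\le1/2$, the conditional error is therefore at least
\[
1-2\sqrt Y\|\hat\Theta\|_2+\tfrac12\|\hat\Theta\|_2^2\ge1-2Y .
\]
When $X>1/2$, it is at least zero. Consequently
\[
\E\|\hat\Theta-\Theta\|_F^2\ge1-2\E X-2\E Y\ge1-C\big(D^3N/\sqrt d\big)^{1/2}.
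\]
Substituting $N=n$ and $N=\sqrt n$ gives the two bounds.
\end{proof}

\end{document}
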